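# Optimal Gaussian Projections onto Symmetric Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for the smallest Lipschitz constant of a map that carries a Gaussian exactly onto the uniform measure of a compact symmetric space. For the Gaussian $e^{-\pi|z|^2}dz$ and an arbitrary flat torus, we prove that it equals the largest value of $\mathrm{vol}(Q)^{1/\dim Q}$ over quotient tori $Q$. In particular, a flat torus of volume one is a contraction of this Gaussian if and only if its lattice is stable. This gives a sharp waist inequality for all such tori. The optimal map is a limit of probability flows with matrix-valued noise schedules. We also find the exact constant for spheres, projective spaces and the unitary group $\mathrm U(n)$, where it is $2\pi/\sqrt n$. For every compact symmetric space we determine it within a universal factor.

## 1 Introduction

Mangoubi, He and Vishnoi [12] build diffusion models on a symmetric manifold $\mathcal M$ from a projection $\varphi:\mathbb R^D\to\mathcal M$. Their forward process is the image under $\varphi$ of an Ornstein–Uhlenbeck process, and their guarantees depend on the size of $\nabla\varphi$.

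The natural choices of $\varphi$ trade regularity against uniformity. Normalizing a Gaussian vector, or diagonalizing an invariant Gaussian matrix, produces the uniform measure. These maps are singular, which is why [12] introduces an average-case Lipschitz condition. Reduction modulo a lattice is Lipschitz, but its output is not uniform. This suggests a question:

> If $\varphi$ must carry the Gaussian exactly to the uniform measure, how small can its worst-case Lipschitz constant be?

The difficulty is already present without curvature. On $\mathbb R^d/\mathbb Z^d$ one can apply the Gaussian distribution function to each coordinate, but a general torus $\mathbb R^d/\Lambda$ has no product structure. Moreover, a Lipschitz projection from $\mathbb R^d$ bounds every Laplace eigenvalue of the target from below [14], and so bounds the number of short vectors in the dual lattice. An answer correct up to a constant factor therefore already contains the reverse Minkowski theorem of Regev and Stephens-Davidowitz [16].

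**Our contributions.** We give the exact answer for every flat torus (Theorem 2.1): the volumes of its quotients are the only obstruction. We deduce that a torus of volume one has a continuous map with all fibers of size less than one only if it has such a linear map (Corollary 2.2). We then treat curved spaces (Theorems 2.3 and 2.4). Of the four families considered in [12], we settle the torus, the sphere and $\mathrm U(n)$. For $\mathrm{SO}(n)$ our bounds differ by a factor that is asymptotically less than $1.16$.

The main new idea is to run a heat flow on the torus whose covariance evolves together with the norm in which contraction is measured. This leads to a boundary value problem for a pair of matrices. We show that the problem is order-preserving, and that it can lose solvability only by collapsing along a subtorus with a large quotient.

## 2 Results

### 2.1 Problem setup

Let $\gamma_D$ be the probability measure $e^{-\pi|z|^2}dz$ on $\mathbb R^D$. Let $\mathcal M$ be a compact connected Riemannian manifold of dimension $d$, with geodesic distance and normalized volume $\mu_{\mathcal M}$. A *projection* is a map $\varphi:\mathbb R^D\to\mathcal M$, for any $D$, with $\varphi_*\gamma_D=\mu_{\mathcal M}$. Define
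$$\lambda(\mathcal M)=\inf\{\mathrm{Lip}(\varphi):\varphi\text{ is a projection}\}.$$
For the source $N(0,I_D)$, all constants are divided by $\sqrt{2\pi}$. Our lower bounds hold for every $D$, and our upper bounds are realized with $D=d$.

If $q:\mathcal M\to Q$ is $1$-Lipschitz and preserves normalized volume, then
$$\lambda(Q)\le\lambda(\mathcal M).\tag{1}$$

### 2.2 Flat tori

Let $\Lambda\subset\mathbb R^d$ be a lattice of full rank. Call a subspace $W$ *rational* if it is spanned by $\Lambda\cap W$. Then $\mathbb R^d/(\Lambda+W)$ is a flat torus of volume $\det\Lambda/\det(\Lambda\cap W)$, where $\det\{0\}=1$. Put
$$\delta(\Lambda)=\max_{W\ne\mathbb R^d\text{ rational}}\left(\frac{\det\Lambda}{\det(\Lambda\cap W)}\right)^{1/(d-\dim W)}.$$

**Theorem 2.1 (Optimal projection onto a flat torus).** *For every lattice, $\lambda(\mathbb R^d/\Lambda)=\delta(\Lambda)$. The infimum is attained by a map defined on $\mathbb R^d$.*

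A lattice of determinant one is *stable* if all its sublattices have determinant at least one, or equivalently if $\delta(\Lambda)=1$. Thus a flat torus of volume one is a $1$-Lipschitz image of $\gamma_d$ exactly when its lattice is stable.

Write $U_r(F)$ for the closed $r$-neighborhood of a set $F$, and $B^k_r$ for the centered ball of radius $r$ in $\mathbb R^k$. The *codimension-$k$ content* of $F$ is $\liminf_{r\to0}\mathrm{vol}(U_r(F))/\mathrm{vol}(B_r^k)$. For a closed submanifold of codimension $k$, this is its volume.

**Corollary 2.2 (Sharp waist inequality).** *Let $\det\Lambda=1$. Then $\Lambda$ is stable if and only if, for each $1\le k\le d$, every continuous map from $\mathbb R^d/\Lambda$ to a $k$-manifold has a fiber of codimension-$k$ content at least $1$.*

The coordinate projections of $\mathbb R^d/\mathbb Z^d$ show that the constant $1$ is optimal for all $d$ and $k$.

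### 2.3 Curved symmetric spaces

A compact symmetric space fibers over a flat torus $Q$, possibly a point, with fibers of positive Ricci curvature (see Section 6.2). Let $\kappa$ be the least positive eigenvalue of its Ricci tensor. We set $\kappa=\infty$ for a flat space and $\lambda(Q)=0$ for a point.

**Theorem 2.3 (General symmetric spaces).** *Every compact connected symmetric space satisfies*
$$\max\Big\{\lambda(Q),\sqrt{\tfrac{\pi}{3\kappa}}\Big\}\le\lambda(\mathcal M)\le\max\Big\{\lambda(Q),\sqrt{\tfrac{6\pi}{\kappa}}\Big\},$$
*where $\lambda(Q)$ is given by Theorem 2.1.*

**Theorem 2.4 (Rank one).** *For spheres and all other compact symmetric spaces of rank one, $\lambda(\mathcal M)=\mathrm{vol}(\mathcal M)^{1/d}$.*

**Corollary 2.5 (Matrix groups).** *With the Hilbert–Schmidt metric, $\lambda(\mathrm U(n))=2\pi/\sqrt n$ for every $n\geq 1$. For $n\ge3$,*
$$(1+o(1))\sqrt{\frac{4\pi e^{3/2}}{n}}=\mathrm{vol}(\mathrm{SO}(n))^{1/d}\le\lambda(\mathrm{SO}(n))\le\sqrt{\frac{24\pi}{n-2}}.$$

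**Comparison with prior work.** The closest work is that of Letwin, Reis and Rothvoss [10]. They characterize the condition $\delta(\Lambda)\le1$, up to a universal dilation, through the existence of suitable strongly log-concave densities. From this they derive spectral, covering and reverse Minkowski bounds. In view of Caffarelli's contraction theorem [1], we regard the order of magnitude $\lambda\asymp\delta$ as theirs. Theorem 2.1 gives equality for each lattice, as Corollary 2.2 requires. Its proof uses neither [10] nor [16].

Klartag [8] obtained the sharp waist of the cube by transporting Gromov's Gaussian waist inequality [4]. We use the same transfer.

For $\mathrm U(n)$ and a standard Gaussian source, [12, Lemma 6.4] states the bound $\|\nabla\varphi\|=O(d^{1.5}\sqrt T\alpha^{-1/3})$ over a time horizon $T$, outside an event of probability $\alpha$. Our projection satisfies the global bound $\sqrt{2\pi}\,d^{-1/4}$, and no projection does better. This comparison concerns first derivatives only. We do not prove second-derivative bounds or fast evaluation for our maps.

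## 3 Derivation of the projection

Fix $\Lambda$, with dual lattice $\Lambda^*$. For a positive definite matrix $S$ and $Z\sim\gamma_d$, the point $S^{1/2}Z\bmod\Lambda$ has density
$$p_S(x)=\frac{\det\Lambda}{\sqrt{\det S}}\sum_{v\in\Lambda}e^{-\pi(x+v)^\top S^{-1}(x+v)}=\sum_{y\in\Lambda^*}e^{-\pi y^\top Sy}e^{2\pi i\langle x,y\rangle}\tag{2}$$
with respect to normalized volume. Put $\theta(S)=p_S(0)$. Let $\mathbb E_S$ denote expectation over $y\in\Lambda^*$ with weights $e^{-\pi y^\top Sy}/\theta(S)$, and set
$$H(S)=2\pi\,\mathbb E_S[yy^\top]=-2\nabla_S\log\theta(S)=-\tfrac1{2\pi}\nabla^2\log p_S(0).$$

We use an inequality of Regev and Stephens-Davidowitz [15]: for all $x,z\in\mathbb R^d$,
$$p_S(x)^2p_S(z)^2\le p_S(0)^2\,p_S(x+z)\,p_S(x-z).\tag{3}$$
Parts (a) and (b) of the next lemma are also essentially theirs.

**Lemma 3.1 (Hessian bounds).**

(a) $-\nabla^2\log p_S(x)\preceq2\pi H(S)$ for every $x$.

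(b) If $S\preceq\tilde S$, then $H(S)\succeq H(\tilde S)$.

(c) $0\prec H(S)\prec S^{-1}$.

*Proof.* The function $u=\log(p_S/p_S(0))$ is even, and (3) says that $u(x+z)+u(x-z)-2u(x)\ge2u(z)$. Expanding to second order in $z$ gives (a).

By (a), the function $\partial_z^2u$ is minimal at the origin, so $\partial_w^2\partial_z^2u(0)\ge0$ for all $w,z$. This derivative is $(2\pi)^4$ times the cumulant
$$\mathrm{Cov}_S(\langle y,w\rangle^2,\langle y,z\rangle^2)-2\big(\mathbb E_S[\langle y,w\rangle\langle y,z\rangle]\big)^2.$$
The covariance is therefore nonnegative. The derivative of $z^\top H(S)z$ in the direction $ww^\top$ is $-2\pi^2$ times this covariance, which proves (b).

Differentiating the first sum in (2) gives $H(S)=S^{-1}-2\pi S^{-1}\mathbb E[vv^\top]S^{-1}$, where $v\in\Lambda$ has weight proportional to $e^{-\pi v^\top S^{-1}v}$. Both $\Lambda$ and $\Lambda^*$ span $\mathbb R^d$, which proves (c). ∎

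**Noise schedules.** For $\beta>0$, a *$\beta$-schedule* is a pair of $C^1$ paths $S(t),P(t)$, $t\ge0$, of positive definite matrices such that
$$S'=P^{-1},\qquad P'=-H(S),\qquad P(0)=S(0)^{-1},\qquad\lim_{t\to\infty}P(t)=\beta I.\tag{4}$$
Here $S$ is the accumulated noise, and $P$ is the quadratic form in which we measure distances. Since $P$ decreases,
$$P(t)\succeq\beta I,\qquad S(t)\succeq(1+t)S(0).\tag{5}$$

We turn a schedule into a map by following the probability flow [18] of the associated diffusion. The use of such flows to construct contractions is due to Kim and Milman [7]; see also [3]. The adaptive covariance is in the spirit of stochastic localization [2].

**Lemma 3.2 (From schedules to projections).** *If a $\beta$-schedule exists, there is a $\beta^{-1/2}$-Lipschitz projection $\mathbb R^d\to\mathbb R^d/\Lambda$.*

*Proof.* Let $\Phi_t$ be the flow on $\mathbb R^d$ of the smooth periodic vector field
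$$b_t=-\tfrac1{4\pi}P(t)^{-1}\nabla\log p_{S(t)}.$$
By (2) and (4),
$$\partial_tp_{S(t)}=\tfrac1{4\pi}\mathrm{div}(P^{-1}\nabla p_{S(t)})=-\mathrm{div}(p_{S(t)}b_t).$$
Hence $\varphi_t(z)=\Phi_t(S(0)^{1/2}z)\bmod\Lambda$ carries $\gamma_d$ to the density $p_{S(t)}$.

Let $w(t)=\Phi_t(S(0)^{1/2}z)-\Phi_t(S(0)^{1/2}z')$. Integrating Lemma 3.1(a) along the segment between the two trajectories gives $2w^\top Pw'\le w^\top H(S)w$. Thus
$$(w^\top Pw)'\le w^\top\big(P'+H(S)\big)w=0,$$
and so
$$\beta|w(t)|^2\le w(0)^\top P(0)w(0)=|z-z'|^2.$$

Each $\varphi_t$ is therefore $\beta^{-1/2}$-Lipschitz. By (2) and (5), $p_{S(t)}\to1$ uniformly. Arzelà–Ascoli gives a locally uniform limit of $\varphi_t$ along a sequence $t\to\infty$, and this limit is the required projection. ∎

## 4 Overview of the proof of Theorem 2.1

The lower bound is a volume comparison. Since the source may have larger dimension than the target, we obtain it from a waist inequality (Section 5.1). The upper bound reduces to the following statement.

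**Proposition 4.1 (Existence of schedules).** *A $\beta$-schedule exists whenever $0<\beta<\delta(\Lambda)^{-2}$.*

**Step 1: Monotonicity.** Lemma 3.1(b) makes (4) an order-preserving fixed point problem. A subsolution therefore yields a solution, and small values of $\beta$ are feasible (Section 5.2).

**Step 2: Increasing $\beta$.** Continuing a schedule slightly backward in time creates slack in its initial condition. We spend this slack on a larger $\beta$ (Section 5.3).

**Step 3: Identifying the obstruction.** At the largest limiting value $\beta_*$, the initial covariance must become singular. A conservation law gives a determinant inequality that survives this limit (Section 5.4). Poisson summation then shows that the range $W$ of the limiting covariance is rational, and that the quotient by $W$ has volume at least $\beta_*^{-(d-\dim W)/2}$ (Section 5.5).

The last step is modeled on the continuity method of Uhlenbeck and Yau [19], in which a failure of compactness produces a destabilizing subsheaf.

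## 5 Full proof of Theorem 2.1

### 5.1 The lower bound

We use Gromov's waist theorem [4], as extended to manifold targets by Karasev and Volovikov [6]. It states that if $n>k$, every continuous map from a round $n$-sphere to a $k$-manifold has a fiber whose $r$-neighborhood has at least the volume of the $r$-neighborhood of an equatorial $(n-k)$-sphere, for all $r>0$.

**Lemma 5.1 (Waists and volume).** *Let $\varphi:\mathbb R^D\to\mathcal M$ be an $L$-Lipschitz projection, and let $f$ be a continuous map from $\mathcal M$ to a $k$-manifold. Then some fiber of $f$ has codimension-$k$ content at least $\mathrm{vol}(\mathcal M)L^{-k}$. In particular, $\lambda(\mathcal M)\ge\mathrm{vol}(\mathcal M)^{1/d}$.*

*Proof.* Consider the $n$-sphere of radius $\sqrt{n/2\pi}$, and let $\mathrm{pr}$ select its first $D$ coordinates. As $n\to\infty$, the image of the uniform measure under $\mathrm{pr}$ converges to $\gamma_D$ in total variation. The measure of the $r$-neighborhood of an equator of codimension $k$ converges to $\gamma_k(B_r^k)$.

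Apply the waist theorem to $f\circ\varphi\circ\mathrm{pr}$. Since $\varphi\circ\mathrm{pr}$ is $L$-Lipschitz, we obtain points $a_n\in f(\mathcal M)$ such that, for each $r>0$,
$$\mu_{\mathcal M}\big(U_{Lr}(f^{-1}(a_n))\big)\ge\gamma_k(B_r^k)-o(1).$$
Pass to a subsequence with $a_n\to a$. By compactness, every neighborhood of $f^{-1}(a)$ eventually contains $f^{-1}(a_n)$. Hence $\mu_{\mathcal M}(U_{Lr}(f^{-1}(a)))\ge\gamma_k(B^k_r)$ for all $r$.

Now let $r\to0$, noting that $\gamma_k$ has density $1$ at the origin. For the last assertion, take $f$ to be the identity. ∎

Applying (1) and Lemma 5.1 to each quotient torus gives $\lambda(\mathbb R^d/\Lambda)\ge\delta(\Lambda)$.

### 5.2 Monotone iteration

Call a measurable path $S$ *admissible* if $c(1+t)I\preceq S(t)\preceq C(1+t)I$ for some $c,C>0$. In this section, constants may depend on the lattice and the path. Since $\theta\ge1$ and $\Lambda^*$ has a shortest nonzero vector, the series defining $H$ gives
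$$\|H(aS(t))\|+\|\partial_aH(aS(t))\|\le Ce^{-ct}\qquad(\tfrac12\le a\le1)\tag{6}$$
along any admissible path, after adjusting the constants. Define
$$P_\beta[S](t)=\beta I+\int_t^\infty H(S(s))\,ds,$$
$$\mathcal T_\beta[S](t)=P_\beta[S](0)^{-1}+\int_0^tP_\beta[S](s)^{-1}ds.$$

The map $\mathcal T_\beta$ preserves admissibility, and its fixed points are exactly the $S$-components of $\beta$-schedules. Both $H$ and inversion reverse the matrix order, so $\mathcal T_\beta[S]$ is increasing in $S$ and decreasing in $\beta$. Also $\mathcal T_\beta[S](t)\preceq(1+t)\beta^{-1}I$.

A *subsolution* is an admissible path $\underline S$ with $\underline S\preceq\mathcal T_\beta[\underline S]$. Let $\mathcal B$ be the set of $\beta>0$ for which a schedule exists.

**Lemma 5.2 (Comparison).** *If $\mathcal T_\beta$ has a subsolution, then it has a fixed point $S_\beta$ that dominates every subsolution. The set $\mathcal B$ is a nonempty interval with left endpoint $0$, and $S_\beta$ decreases as $\beta$ increases.*

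*Proof.* Iterate $\mathcal T_\beta$ starting from $(1+t)\beta^{-1}I$. By induction, the iterates decrease and dominate every subsolution $\underline S$. Their values under $H$ are dominated by the integrable path $H(\underline S)$. By dominated convergence, their pointwise limit $S_\beta$ is a fixed point.

If $\beta'<\beta$, then $S_\beta$ is a subsolution for $\beta'$. So $\beta'\in\mathcal B$ and $S_{\beta'}\succeq S_\beta$.

Finally, take $\underline S(t)=(1+t)sI$. For large $s$,
$$\int_0^\infty H(\underline S(t))\,dt=\frac1s\int_s^\infty H(uI)\,du\preceq\frac1{2s}I.$$
With $\beta=1/(2s)$ we get $P_\beta[\underline S]\preceq s^{-1}I$. Hence $\underline S$ is a subsolution and $\mathcal B\neq\emptyset$. ∎

### 5.3 Increasing the terminal value

**Lemma 5.3 (Openness).** *The set $\mathcal B$ has no largest element.*

*Proof.* Let $(S,P)$ be a $\beta$-schedule, and continue the solution of the differential equations in (4) to small negative times. The matrix $S^{-1}-P$ vanishes at $t=0$. Its derivative there is $H(S(0))-S(0)^{-1}$, which is negative definite by Lemma 3.1(c). Hence $P(-\epsilon)\prec S(-\epsilon)^{-1}$ for some $\epsilon>0$.

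Put $\tilde S(t)=S(t-\epsilon)$ and $\tilde P(t)=P(t-\epsilon)$. Then $\tilde S$ is admissible, and
$$\tilde P=P_\beta[\tilde S],\qquad\tilde S'=\tilde P^{-1},\qquad E:=\tilde P(0)^{-1}-\tilde S(0)\succ0.$$

For $0<\eta\le1$, let $\underline S=\tilde S/(1+\eta)$ and $\beta'=(1+\eta)\beta$. By (6) and $\tilde P\succeq\beta I$,
$$P_{\beta'}[\underline S](t)\preceq(1+\eta)\tilde P(t)+C\eta e^{-ct}I,$$
with constants independent of $\eta$. For $X\succeq\beta I$ and $s\ge0$ we have $(X+sI)^{-1}\succeq X^{-1}-s\beta^{-2}I$. Inverting and integrating therefore gives
$$\mathcal T_{\beta'}[\underline S](t)\succeq\frac{\tilde P(0)^{-1}+\tilde S(t)-\tilde S(0)}{1+\eta}-C'\eta I=\underline S(t)+\frac{E}{1+\eta}-C'\eta I.$$
For small $\eta$, the path $\underline S$ is thus a subsolution, and $\beta'\in\mathcal B$ by Lemma 5.2. ∎

### 5.4 A determinant inequality

Write $X|_V$ for the restriction of the quadratic form $X$ to a subspace $V$. We use Jacobi's identity $\det(X^{-1}|_V)=\det(X|_{V^\perp})/\det X$, with empty determinants equal to $1$.

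**Lemma 5.4 (A priori bounds).** *Every $\beta$-schedule satisfies $S(t)\preceq e^tS(0)$. For every $k$-dimensional subspace $V$ and every $t\ge0$,*
$$\beta^{-k/2}\le\det(S(t)|_V)^{1/2}\,\theta(S(t)).\tag{7}$$

*Proof.* Let $A=P^{-1}$ and $R=S-A$. Then $A'=AH(S)A$ and $R(0)=0$. Since $A-AS^{-1}A=AS^{-1}R=RS^{-1}A$,
$$R'=NR+RN^\top+A\big(S^{-1}-H(S)\big)A,\qquad N=\tfrac12AS^{-1}.$$
The last term is positive definite by Lemma 3.1(c). Variation of constants writes $R(t)$ as an integral of matrices congruent to it, so $R\succeq0$. Thus $A\preceq S$. Also $(e^{-t}S)'=-e^{-t}R\preceq0$, which is the first claim.

Next,
$$(\log\det P)'=-\mathrm{tr}\big(S'H(S)\big)=2\big(\log\theta(S)\big)'.$$
As $t\to\infty$, we have $P\to\beta I$ and $\theta(S)\to1$. Hence $\det P=\beta^d\theta(S)^2$ at all times. It follows that
$$\det(S|_V)\ge\det(A|_V)=\frac{\det(P|_{V^\perp})}{\det P}\ge\frac{\beta^{d-k}}{\beta^d\,\theta(S)^2},$$
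which is (7). ∎

### 5.5 Completing the proof

*Proof of Proposition 4.1.* Suppose that $\beta_*=\sup\mathcal B<\delta(\Lambda)^{-2}$. By Lemma 5.3, $\beta_*\notin\mathcal B$. As $\beta\uparrow\beta_*$, the matrices $S_\beta(t)$ decrease to a positive semidefinite limit $S_*(t)$. By (5) and Lemma 5.4,
$$(1+t)S_*(0)\preceq S_*(t)\preceq e^tS_*(0).\tag{8}$$

If $S_*(0)$ were positive definite, $S_*$ would be admissible. Dominated convergence would then make it a fixed point of $\mathcal T_{\beta_*}$, which is impossible. So $V=\ker S_*(0)$ has dimension $k\ge1$.

Let $W=V^\perp$. By (8), we can write $S_*(t)=0\oplus B(t)$ on $V\oplus W$, where $B(t)\succeq(1+t)B(0)$ and $B(0)$ is positive definite on $W$.

Fix $t$ and write $S=S_\beta(t)$. Combining (7), the first formula in (2), and Jacobi's identity gives
$$\beta^{-k/2}\le\det\Lambda\cdot\det(S^{-1}|_W)^{1/2}\sum_{v\in\Lambda}e^{-\pi v^\top S^{-1}v}.$$
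As $\beta\uparrow\beta_*$, the quantity
$$v^\top S^{-1}v=\sup_\xi\big(2\langle\xi,v\rangle-\xi^\top S\xi\big)$$
increases to the same supremum with $S_*(t)$ in place of $S$. That supremum is $v^\top B(t)^{-1}v$ for $v\in W$, and $+\infty$ otherwise. By dominated convergence,
$$\beta_*^{-k/2}\le\frac{\det\Lambda}{\sqrt{\det B(t)}}\sum_{v\in\Lambda\cap W}e^{-\pi v^\top B(t)^{-1}v}.\tag{9}$$

Let $\Lambda'$ be any lattice of full rank in $W$ that contains $\Lambda\cap W$. Enlarge the sum in (9) to $\Lambda'$, apply Poisson summation in $W$, and let $t\to\infty$. Since $B(t)\succeq(1+t)B(0)$, only the zero frequency survives, so
$$\beta_*^{-k/2}\le\det\Lambda/\det\Lambda'.\tag{10}$$
When $W=\{0\}$, this is just (9).

If $\Lambda\cap W$ did not span $W$, we could choose $\det\Lambda'$ arbitrarily large, contradicting (10). Hence $W$ is rational. Taking $\Lambda'=\Lambda\cap W$ gives $\beta_*^{-1/2}\le\delta(\Lambda)$, contrary to our assumption. ∎

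*Proof of Theorem 2.1.* Proposition 4.1 and Lemma 3.2 give projections from $\mathbb R^d$ with Lipschitz constant at most $L$, for every $L>\delta(\Lambda)$. A locally uniform subsequential limit as $L\downarrow\delta(\Lambda)$ is a $\delta(\Lambda)$-Lipschitz projection. The matching lower bound was proved in Section 5.1. ∎

*Proof of Corollary 2.2.* If $\Lambda$ is stable, apply Lemma 5.1 with $L=1$. Otherwise, some proper rational subspace $W$ has $\det(\Lambda\cap W)<1$. Every fiber of the quotient map onto $\mathbb R^d/(\Lambda+W)$ has this volume. ∎

## 6 Full proofs for curved spaces

We use the standard structure theory of symmetric spaces [5]. Put
$$h(s)=\log\frac{s}{\sin s}=\sum_{i\ge1}\frac{\zeta(2i)}{i\,\pi^{2i}}s^{2i}=\frac{s^2}6+\cdots\qquad(|s|<\pi),$$
and $h(\pm\pi)=+\infty$. All coefficients in this series are positive.

### 6.1 Log-concavity in exponential coordinates

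Let $\mathcal M$ be a compact symmetric space with $\mathrm{Ric}\ge\kappa>0$ and base point $o$. Let $K$ be the identity component of the isotropy group, and $\mathfrak a$ a maximal abelian subspace of $\mathfrak p=T_o\mathcal M$. Every vector of $\mathfrak p$ is $K$-conjugate to one in $\mathfrak a$.

For $X\in\mathfrak a$, the singular values of the differential of $\mathrm{Exp}$ at $X$ are $1$ and $|\sin\alpha(X)/\alpha(X)|$. Here $\alpha$ runs over the positive restricted roots, with multiplicities $m_\alpha$. In particular, $\mathrm{Exp}$ is $1$-Lipschitz. Also $\mathrm{Ric}(X,X)=\sum m_\alpha\alpha(X)^2$.

Let $\mathcal C=\{X\in\mathfrak p:\mathrm{dist}(o,\mathrm{Exp}X)=|X|\}$. Up to null sets, $\mathrm{Exp}$ is a bijection from $\mathcal C$ to $\mathcal M$. The volume measure pulls back to $e^{-U(X)}dX$, where $U$ is $K$-invariant, equals $+\infty$ outside $\mathcal C$, and satisfies
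$$U(X)=\sum_\alpha m_\alpha h(\alpha(X))\qquad(X\in\mathcal C\cap\mathfrak a).\tag{11}$$
Here $|\alpha(X)|\le\pi$, because a minimizing geodesic has no interior conjugate points.

**Lemma 6.1 (Strong log-concavity).** *The function $F(X)=U(X)-\frac16\mathrm{Ric}(X,X)$ is convex on $\mathfrak p$. Consequently, $\mathcal M$ has a $\sqrt{6\pi/\kappa}$-Lipschitz projection from $\mathbb R^d$.*

*Proof.* We first recall why $\mathcal C\cap\mathfrak a$ is convex (compare [17]). Let $\mathbb T=\mathrm{Exp}(\mathfrak a)$, a totally geodesic flat torus. Take $X\in\mathfrak a$ with $\sin\alpha(X)\ne0$ for all $\alpha$. At $x=\mathrm{Exp}X$, the normal space of the $K$-orbit is $T_x\mathbb T$. Geodesics from $o$ are orthogonal to $K$-orbits, so every geodesic from $o$ to $x$ lies in $\mathbb T$.

Such points $x$ are dense in $\mathbb T$, so distances from $o$ in $\mathbb T$ and in $\mathcal M$ agree. Thus $\mathcal C\cap\mathfrak a$ is the Voronoi cell of the lattice defining $\mathbb T$. Since $h(s)-s^2/6$ is convex, (11) shows that $F|_{\mathfrak a}$ is convex.

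Kostant's theorem [9] states that, for $X\in\mathfrak a$, the orthogonal projection of the orbit $KX$ to $\mathfrak a$ is the convex hull of the Weyl orbit of $X$. As in [11], it follows that
$$F(X)=\max_{g\in K}F(\mathrm{pr}_{\mathfrak a}(gX))\qquad(X\in\mathfrak p).$$
So $F$ is a supremum of convex functions, and is convex.

Caffarelli's theorem [1] states that if $U-\frac c2|\cdot|^2$ is convex, with the value $+\infty$ allowed, then the probability measure proportional to $e^{-U}$ is a $\sqrt{2\pi/c}$-Lipschitz image of $\gamma_d$. Take $c=\kappa/3$ and compose with $\mathrm{Exp}$. ∎

### 6.2 Proofs of Theorem 2.3 and Corollary 2.5

Let $G$ be the identity component of the isometry group of $\mathcal M$. Write $G'$ for its commutator subgroup and $\mathfrak z$ for the center of its Lie algebra. The orbit $\mathcal M_0=G'o$ is a point or a compact symmetric space with $\mathrm{Ric}\ge\kappa$. The tangent space splits orthogonally as $\mathfrak z\oplus T_o\mathcal M_0$, and
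$$\mathfrak z\times\mathcal M_0\to\mathcal M,\qquad(v,x)\mapsto\exp(v)x,$$
is a local isometry. The orbit space $Q=G'\backslash\mathcal M$ is a flat torus $\mathfrak z/\Lambda$, and $\mathcal M\to Q$ is a Riemannian submersion preserving normalized volume.

**Upper bound.** Lift the optimal projection onto $Q$ to a map $\varphi_1$ into $\mathfrak z$, with the same Lipschitz constant. Let $\varphi_0$ be the projection onto $\mathcal M_0$ from Lemma 6.1. Then
$$(z_1,z_0)\mapsto\exp(\varphi_1(z_1))\,\varphi_0(z_0)$$
has Lipschitz constant at most $\max\{\lambda(Q),\sqrt{6\pi/\kappa}\}$. Its law is $G'$-invariant and has uniform image in the orbit space, so it is $\mu_{\mathcal M}$. For $\mathrm U(n)$, this way of separating off the center is due to Meckes and Meckes [13].

**Lower bound.** The inequality $\lambda(\mathcal M)\ge\lambda(Q)$ is (1). Suppose that $\kappa<\infty$. Choose an irreducible factor $\mathfrak g_1=\mathfrak k_1\oplus\mathfrak p_1$ on which $\mathrm{Ric}=\kappa$, and let $\sigma$ be its Cartan involution. Equip $\mathfrak g_1$ with the negative of the Killing form, and use Hilbert–Schmidt norms for operators on it. Put $a=\dim\mathfrak k_1$ and $b=\dim\mathfrak p_1$. Define
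$$f(go)=\mathrm{Ad}_g\,\sigma\,\mathrm{Ad}_g^{-1}.$$

The mean of $f$ commutes with $\mathrm{Ad}(G)$, and it equals $\frac{a-b}{a+b}I$. If $\mathfrak g_1$ is simple, this follows from Schur's lemma. Otherwise $\sigma$ exchanges two simple ideals, so $a=b$ and the mean vanishes. Since $\|f\|^2=a+b$, the variance of $f$ is $4ab/(a+b)$.

For a unit tangent vector $e\in\mathfrak p_1$, the derivative of $f$ at $o$ is $[\mathrm{ad}_e,\sigma]=2\,\mathrm{ad}_e\,\sigma$. Its squared norm is $8\kappa$, because $\|\mathrm{ad}_e\|^2=2\,\mathrm{Ric}(e,e)$. Directions orthogonal to $\mathfrak p_1$ contribute nothing. By equivariance, $|\nabla f|^2=8\kappa b$ everywhere.

For an $L$-Lipschitz projection $\varphi$, the Gaussian Poincaré inequality applied to $f\circ\varphi$ gives
$$\frac{4ab}{a+b}\le\frac{L^2}{2\pi}\cdot8\kappa b.$$
Summing over the positive roots of this factor, we have $a\ge\sum m_\alpha$ and $b=\mathrm{rank}+\sum m_\alpha\le2\sum m_\alpha$. Hence $a/(a+b)\ge1/3$, and $L^2\ge\pi/(3\kappa)$. This proves Theorem 2.3. ∎

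*Proof of Corollary 2.5.* For $\mathrm U(n)$, the torus $Q=\mathrm U(n)/\mathrm{SU}(n)$ is a circle of length $2\pi/\sqrt n$. For $n\ge2$ we have $\kappa=n/2$. Since $\pi>3$,
$$\sqrt{6\pi/\kappa}=\sqrt{12\pi/n}<2\pi/\sqrt n.$$
The two bounds in Theorem 2.3 therefore coincide.

For $\mathrm{SO}(n)$, the torus $Q$ is a point and $\kappa=(n-2)/4$, which gives the upper bound. The lower bound is Lemma 5.1. Its asymptotic form follows from
$$\mathrm{vol}(\mathrm{SO}(n))=2^{d/2}\prod_{k=1}^{n-1}\mathrm{vol}(\mathbb S^k),\qquad\log\mathrm{vol}(\mathbb S^k)=\frac k2\log\frac{2\pi e}k+O(\log(k+1)).\qquad∎$$

### 6.3 Proof of Theorem 2.4

The lower bound is Lemma 5.1. The circle is covered by Theorem 2.1, so assume that $m=d-1\ge1$.

Now $\mathcal C$ is a ball, of radius $\Delta$ say, and $U$ is radial. By (11), its profile $U(s)$ is an even power series with nonnegative coefficients. Hence $sU''(s)\ge U'(s)\ge0$ on $[0,\Delta)$.

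Put $\ell=\mathrm{vol}(\mathcal M)^{1/d}$ and $c=\pi/\ell^2$. The measures $e^{-c|x|^2}dx$ and $e^{-U}dX$ both have mass $\ell^d$. We can therefore define an increasing bijection $T:[0,\infty)\to[0,\Delta)$ by
$$\int_0^{T(r)}s^me^{-U(s)}ds=\int_0^rs^me^{-cs^2}ds.$$
Then $z\mapsto\mathrm{Exp}\big(T(\ell|z|)\,z/|z|\big)$ is a projection. It is $\ell$-Lipschitz provided that $T'\le1$, since this also gives $T(r)/r\le1$.

As $r\to0$, we have $T'(r)\to1$. The function $s^me^{-U(s)}$ vanishes to some finite order $\nu\ge0$ at $\Delta$. Comparing the tails of the two integrals shows that $\Delta-T(r)$ decays faster than any power of $r$, and that
$$T'(r)\sim\frac{2cr(\Delta-T(r))}{\nu+1}\to0\qquad(r\to\infty).$$

So if $T'$ exceeds $1$ anywhere, it attains its global maximum at some $r>0$. At that point $T''=0$, and $\tau:=rT'(r)>T(r)$. Consider
$$g=\log T'=m\log r-cr^2-m\log T+U(T).$$
At the maximum, differentiation gives
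$$r^2g''-rg'=m\Big(\frac{\tau^2}{T^2}+\frac\tau T-2\Big)+\tau\big(\tau U''(T)-U'(T)\big)>0.$$
This contradicts $g'=0$ and $g''\le0$. Hence $T'\le1$. ∎

## 7 Conclusion and future work

A projection can be both exactly uniform and globally Lipschitz on every compact symmetric space. For flat tori, rank-one spaces and $\mathrm U(n)$, the best constant is determined by the volume of the space or of one of its quotients, and extra Gaussian coordinates do not improve it.

Two questions remain. First, we do not know whether $\lambda(\mathrm{SO}(n))=\mathrm{vol}(\mathrm{SO}(n))^{1/d}$ for $n\ge4$. A natural route is an analogue of Lemma 3.1(a) for heat kernels on compact groups. Second, our maps on general tori and on groups are obtained by limiting arguments or optimal transport. Using them in the algorithms of [12] would require efficiently computable approximations with controlled second derivatives.
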